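\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\se}{\mathsf{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}

\title{Linearised Laplace Learning on Wasserstein Space:\\ A Convexity Dichotomy and an $L^1$ Remedy}
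\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The large data limit of Laplace Learning on a Wasserstein submanifold is known when the graph is built from exact Wasserstein distances. Computations use a cheaper graph, built from the $L^2$ distances between optimal maps issuing from one reference sample. We prove that this graph has a non-degenerate continuum limit for every submanifold over a base domain $\Omega$ if and only if $\Omega$ is convex. Every non-convex domain carries a smooth family for which non-constant functions have vanishing energy, whichever member is the reference. The cause is an exact first-order formula, valid without regularity of the maps, which expresses the squared linearised distance through the motion of their discontinuities. Replacing $L^2$ by $L^1$ repairs the method at no extra cost. The energies then $\Gamma$-converge to a non-degenerate limit for every domain, submanifold and reference, and no larger exponent has this property.
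\end{abstract}

\section{Introduction}

Many data sets are collections of point clouds, few of which carry labels: a cytometry sample is a cloud of cells, and a scanned object is a cloud of surface points. Laplace Learning \cite{ZGL} extends the labels by minimising a Dirichlet energy on a graph whose nodes are the clouds. The Wasserstein distance is a natural way to decide which clouds are neighbours, but a graph on $n$ clouds then requires about $n^2/2$ optimal transport problems. Linearised optimal transport \cite{Wang} reduces this number to $n$.

Antony Oliver, Roberts, Sch\"onlieb and Thorpe \cite{AO} found the large data limit of the exact graph. In their model a map $E:\theta\mapsto\mu_\theta$ embeds a parameter domain $\cS\subset\R^d$ as a submanifold $\Lambda$ of the Wasserstein space over a smooth bounded domain $\Omega\subset\R^k$, which need not be convex. Parameters $\theta_1,\dots,\theta_n$ are drawn from a density $\rho_\cS$, and each $\mu_i=\mu_{\theta_i}$ is observed through an empirical measure $\mu_i^{(m)}$ with $m$ points. They prove that the graph $p$-Dirichlet energies $\Gamma$-converge to
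\begin{equation}\label{eq:limit}
\cE_\infty(f;F)=\int_\cS\int_{\R^d}|\nabla(f\circ E)(\theta)\cdot h|^p\,\eta\big(F_\theta(h)\big)\,\rho_\cS^2(\theta)\dd h\dd\theta ,
\end{equation}
with the value $+\infty$ if $f\circ E\notin W^{1,p}(\cS)$. Here $\eta$ is the kernel and $F_\theta(h)=\|B_\theta(h)\|_{L^2(\mu_\theta)}$, where $B_\theta(h)$ is the velocity field of $\mu_\theta$ in the direction $h$.

The experiments in \cite{AO} use a different graph. One fixes a reference cloud $\sigma^{(m)}$, there the first sample $\mu_1^{(m)}$, and computes an optimal matching $T_i^{(m)}$ from $\sigma^{(m)}$ to each $\mu_i^{(m)}$. The Wasserstein distance is then replaced by the case $r=2$ of
\[
\sd_r^{(m)}(i,j)=\|T_i^{(m)}-T_j^{(m)}\|_{L^r(\sigma^{(m)})} .
\]
For every $r$, the matchings are those for the quadratic cost. With $m=m_n$, the resulting energy is
\begin{equation}\label{eq:energy}
\cE^r_n(f_n)=\frac{1}{n^2\eps_n^{d+p}}\sum_{i,j=1}^n\eta\bigg(\frac{\sd^{(m)}_r(i,j)}{\eps_n}\bigg)\big|f_n(\mu_i^{(m)})-f_n(\mu_j^{(m)})\big|^p .
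\end{equation}

We ask whether the linearised energy \eqref{eq:energy} has a continuum limit. The accuracy of the linearisation near the reference does not settle this. The reference stays fixed while the edges shrink, so almost every edge joins two measures that are close to each other and far from the reference.

\begin{definition}
A sequence of graph energies has a \emph{non-degenerate limit} if the following hold with probability one. Sequences that are bounded in $L^p$ and in energy are relatively compact in $\mathrm{TL}^p$, and the energies $\Gamma$-converge to a functional that lies between two positive multiples of $\int_\cS|\nabla(f\circ E)|^p\dd\theta$.
\end{definition}

\subsection{Contributions}

\begin{enumerate}
\item \textbf{A convexity dichotomy.} The energy $\cE_n^2$ has a non-degenerate limit for all submanifolds with uniformly Lipschitz, uniformly positive densities on $\Omega$ if and only if $\Omega$ is convex (Corollary~\ref{cor:dichotomy}). In our counterexample, no choice of reference in $\Lambda$ and no renormalisation of the energy helps.
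\item \textbf{An unconditional remedy.} The energy $\cE_n^1$ always has a non-degenerate limit (Theorem~\ref{thm:gamma}). It uses the same $n$ matchings, and the admissible length scales are those of \cite{AO} up to a logarithm.
\item \textbf{The mechanism.} We compute the first-order term of the squared linearised distance for arbitrary bounded densities (Theorem~\ref{thm:jump}). It is an integral over the jump set of the optimal map. The energy collapses wherever this term is non-zero. When the squared distance grows linearly in all directions, a different limit appears at the scale $\eps_n^2$ (Theorem~\ref{thm:collapse}).
\end{enumerate}

\subsection{Related Works}

\paragraph{Consistency Results:} The $\mathrm{TL}^p$ approach to graph limits is due to Garc\'ia Trillos and Slep\v{c}ev \cite{GTS2}. It was applied to Laplace Learning in \cite{ST} and to Wasserstein submanifolds in \cite{AO}. Graph Laplacians for other dissimilarities are treated in \cite{Xu} under smoothness and non-degeneracy hypotheses. Such smoothness is what fails in our problem.

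\paragraph{Linearisation Results:} The linearised distance is exact on shifts and scalings \cite{MC}, and it is accurate to leading order near the reference on a Wasserstein submanifold \cite{Hamm}. For regular maps, Lipschitz stability in $L^2$ and differentiability are known \cite{Manole,CDK}. The convex half of our dichotomy combines the stability argument of \cite{Manole} with the regularity theory of \cite{Caf2,CLW}. In general the map is only H\"older continuous in the target \cite{DM,LM}, with sharp exponent $1/3$ for a uniform reference on a convex body \cite{OAI}. Gigli \cite{Gigli} showed that it can be exactly $1/2$-H\"older along a curve. Loeper \cite{Loeper} proved that, for bounded densities and velocities, the time derivative of the optimal map is a bounded measure. Lemma~\ref{lem:stab} is a two-sample form of his estimate. We include it as a tool and claim no novelty for it; see also \cite{CPP} for map estimation without regularity.

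\paragraph{Discontinuous Maps:} That non-convex targets force discontinuities goes back to \cite{Caf1} and \cite[Section 7.3]{MTW}, and our counterexample starts from that idea. For recent work on the discontinuity set see \cite{MR}. The closest results to Theorem~\ref{thm:jump} are two. Sadhu, Goldfeld and Kato \cite{SGK} differentiate the $L^r$ error of semi-discrete maps with fixed atoms, where the jump set is polyhedral. Poliakovsky \cite{Pol} shows that certain integrated difference quotients of a $BV$ function detect only its jumps. Our expansion holds at almost every parameter and assumes no structure of the jump set.

\medskip
Section~\ref{sec:main} lists the assumptions and results, and Section~\ref{sec:back} collects background material. Section~\ref{sec:proofs} contains the proofs. Section~\ref{sec:example} treats families of moving clusters. A convergence result on the parameter space is deferred to the Appendix.

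\section{Assumptions and Main Results}\label{sec:main}

Throughout, $1<p<\infty$ and $1\le r\le2$. We write $W_s$ for the $s$-Wasserstein distance, and $c,C$ for positive constants that may change between occurrences.

\begin{assumption} Spaces.
\begin{enumerate}[label=\textbf{A.\arabic*}]
\item $\Omega\subset\R^k$, $k\ge2$, and $\cS\subset\R^d$, $d\geq 1$, are bounded connected open sets with smooth boundaries. We fix $R$ with $\overline\Omega\subset B(0,R)$.
\end{enumerate}
\end{assumption}

\begin{assumption} Parameterisation.
\begin{enumerate}[label=\textbf{B.\arabic*}]
\item\label{B} The probability measures $\mu_\theta=E(\theta)$ on $\Omega$, $\theta\in\overline\cS$, have uniformly bounded densities $\rho_\theta$, and
\[ c|\theta-\tau|\le W_1(\mu_\theta,\mu_\tau)\le W_\infty(\mu_\theta,\mu_\tau)\le C|\theta-\tau| . \]
\end{enumerate}
\end{assumption}

\begin{assumption} Probability measures.
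\begin{enumerate}[label=\textbf{C.\arabic*}]
\item The density $\rho_\cS$ is Lipschitz and bounded away from zero.
\item\label{C2} The reference $\sigma$ has a bounded density $\rho_\sigma$, which is positive and locally Lipschitz on an open set $U\subset\Omega$ and vanishes outside $U$.
\item\label{C3} The densities $\rho_\sigma$ and $\rho_\theta$ are Lipschitz and bounded away from zero on $\Omega$, uniformly in $\theta$.
\end{enumerate}
\end{assumption}

\begin{assumption} Data.
\begin{enumerate}[label=\textbf{D.\arabic*}]
\item The $\theta_i$ are independent with density $\rho_\cS$. The measures $\mu_i^{(m)}$ and $\sigma^{(m)}$ are empirical measures of $m=m_n$ independent points from $\mu_i$ and $\sigma$. The choice $\sigma=\mu_1$, $\sigma^{(m)}=\mu_1^{(m)}$ is allowed when $\mu_1$ satisfies \ref{C2}.
\end{enumerate}
\end{assumption}

\begin{assumption} Kernel.
\begin{enumerate}[label=\textbf{E.\arabic*}]
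\item $\eta:[0,\infty)\to[0,\infty)$ is non-increasing, compactly supported and positive near $0$.
\end{enumerate}
\end{assumption}

All of these assumptions except \ref{C3} are in force throughout. To describe the length scales, call a coupling $(X,Y)$ of $\mu$ and $\nu$ a \emph{$t$-coupling} if $\bbP(|X-Y|>t)\le t^2$. Let $\se(\mu,\nu)$ be the infimum of those $t$ for which one exists. Then $\se\le W_\infty$ and $\se\le W_2^{1/2}$. Put
\[ \se_n=\max\Big\{\se(\sigma,\sigma^{(m)}),\ \max_{i\le n}\se(\mu_i,\mu_i^{(m)})\Big\}. \]
Let $q_1(n)=(\log\log n/n)^{1/2}$, $q_2(n)=(\log n)^{3/4}n^{-1/2}$ and $q_d(n)=(\log n/n)^{1/d}$ for $d\ge3$. A sequence $\delta_n\to0$ is \emph{admissible} if $q_d(n)+\se_n=o(\delta_n)$ with probability one.

\begin{remark}\label{rem:ass}
The submanifolds of \cite{AO} satisfy \ref{B} when the fields $B_\theta(h)$ are gradients, as they are in the construction of \cite{Hamm} on which \cite{AO} rests. The flow of the velocity fields gives the bound on $W_\infty$. If $B_\theta(h)=\nabla\phi$, then $\mathrm{Lip}(\phi)\le C|h|$, and expanding the flow gives
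\[ \int\phi\dd(\mu_{\theta+h}-\mu_\theta)=\|B_\theta(h)\|^2_{L^2(\mu_\theta)}+O(|h|^3). \]
This gives the bound on $W_1$ for nearby parameters; if the segment between them leaves $\cS$, first move both inwards by $O(|h|^2)$. For distant parameters use $W_1\ge W_2^2/(2R)$.

If the densities are bounded away from zero on $\Omega$ and $m_n\ge n^a$ for some $a>0$, then every $\delta_n\to0$ with $\delta_n\gg q_d(n)+q_k(m_n)$ is admissible (Subsection~\ref{sec:TLp}).
\end{remark}

Let $T_\theta$ be the optimal map from $\sigma$ to $\mu_\theta$, and let $\sd_r(\theta,\tau)=\|T_\theta-T_\tau\|_{L^r(\sigma)}$. We prove the following.

\begin{itemize}
\item \textbf{Compactness and $\Gamma$-Convergence.} Let $\eps_n$ be admissible. If $r=1$, or if $\Omega$ is convex and \ref{C3} holds, then $\cE_n^r$ has the non-degenerate limit $\cE_\infty(\cdot\,;M^r)$, where
\[ M^r_\theta(h)=\lim_{t\downarrow0}\frac{\sd_r(\theta,\theta+th)}{t}. \]
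See Theorem~\ref{thm:gamma}.
\item \textbf{Jump Formula.} For $r>1$ and almost every $\theta$,
\begin{equation}\label{eq:jump}
\sd_r(\theta,\theta+h)^r=N^r_\theta(h)+o(|h|),\qquad N^r_\theta(h)=\int_{J_\theta}\big|[T_\theta]\big|^r\,|V_\theta\cdot h|\,\rho_\sigma\dd\cH^{k-1}.
\end{equation}
Here $J_\theta\subset U$ is the jump set of $T_\theta$, $[T_\theta]$ is the jump, and $V_\theta\cdot h$ is the normal velocity of $J_\theta$ as the parameter moves in the direction $h$. See Theorem~\ref{thm:jump}.
\item \textbf{Degeneracy.} For $r>1$, variations of a function on the set $Z=\{\theta:N_\theta^r\not\equiv0\}$ cost no energy in the limit. Every non-convex $\Omega$ carries a smooth submanifold for which $|Z|>0$ for every reference in $\Lambda$. See Theorems~\ref{thm:collapse} and~\ref{thm:nonconvex}.
\end{itemize}

\section{Background}\label{sec:back}

\subsection{Optimal Transport}

Let $\sigma$ and $\mu$ be absolutely continuous probability measures on $\Omega$. Kantorovich duality on $\overline B(0,R)$ and Brenier's theorem \cite{Brenier} give convex $R$-Lipschitz functions $\psi,\varphi$ on $\R^k$ such that
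\begin{equation}\label{eq:gap}
G(x,y):=\psi(x)+\varphi(y)-x\cdot y\ge0\qquad\text{whenever }|x|\le R\text{ or }|y|\le R .
\end{equation}
The optimal map is $T=\nabla\psi$. For $\sigma$-almost every $x$ we have $G(x,T(x))=0$ and $\nabla\varphi(T(x))=x$. When $\mu=\mu_\theta$ we write $\psi_\theta$ and $G_\theta$.

At a differentiability point $x$ of $\psi$ put
\[ \omega_\psi(x,t)=\sup_{|z|\le t}\big(\psi(x+z)-\psi(x)-\nabla\psi(x)\cdot z\big). \]
Estimates of the following kind are standard; compare \cite{CDM}.

\begin{lemma}\label{lem:omega}
If $\psi$ is convex and $R$-Lipschitz, then $\omega_\psi(x,t)\le Ct^{2-k}\Delta\psi(B(x,2t))$. Hence $\int_\Omega\omega_\psi(x,t)\dd x\le Ct^2$ for $t\le2$.
\end{lemma}

\begin{proof}
The function $w(z)=\psi(x+z)-\psi(x)-\nabla\psi(x)\cdot z$ is convex and non-negative. Its mean $\bar w(s)$ over the sphere of radius $s$ is convex and non-decreasing, with $\bar w(0)=0$. For $|z|\le t$, the value $w(z)$ is at most the mean of $w$ over $B(z,t)\subset B(0,2t)$. Therefore
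\[ w(z)\le2^k\bar w(2t)\le2^{k+1}t\,\bar w'(2t-)=Ct^{2-k}\Delta\psi(B(x,2t)). \]
The second claim follows from Fubini's theorem, because $\Delta\psi(B(0,R+4))\le C$.
\end{proof}

We call $T$ \emph{$\lambda$-regular} if it maps $\Omega$ onto $\Omega$ and $T=\nabla\psi$, where $\psi$ is $C^2$ on a convex open set containing $\Omega$ and $\lambda^{-1}I\le D^2\psi\le\lambda I$.

\begin{proposition}\label{prop:regular}
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\Omega$ is convex and \ref{C3} holds, all the maps $T_\theta$ are $\lambda$-regular for a single $\lambda$.
\item Let $\Omega$ be arbitrary, let $\rho_\theta(x)$ be smooth and positive on $\overline\cS\times\overline\Omega$, and let $\sigma=\mu_{\theta_0}$. Then $T_\theta$ is $2$-regular for $\theta$ near $\theta_0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) By \cite{Caf2}, the maps $T_\theta$ are bounded in $C^{2\alpha}(\overline\Omega)$ for some $\alpha\in(0,1/2)$. The functions $g_\theta=\rho_\sigma/(\rho_\theta\circ T_\theta)$ are therefore relatively compact in $C^\alpha(\overline\Omega)$, and they are bounded away from zero. By \cite[Theorem 1.1]{CLW}, for positive $g\in C^\alpha(\overline\Omega)$ the convex solution of $\det D^2\psi=g$, $\nabla\psi(\Omega)=\Omega$ belongs to $C^{2,\alpha}(\overline\Omega)$. It suffices to check that its norm is locally bounded in $g$.

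Let $H$ be a smooth defining function of $\Omega$. On mean-zero functions $u\in C^{2,\alpha}(\overline\Omega)$ and numbers $a$, consider
\[ (u,a)\mapsto\big(\log\det D^2u+a,\ H(\nabla u)|_{\partial\Omega}\big)\in C^\alpha(\overline\Omega)\times C^{1,\alpha}(\partial\Omega). \]
Its derivative at a solution $\psi$ is uniformly elliptic. Since $H\circ\nabla\psi$ is also a defining function, the boundary vector $\nabla H(\nabla\psi)$ is a positive multiple of $(D^2\psi)^{-1}$ applied to the outer normal, so it is oblique. The derivative is thus invertible, by Schauder theory and Hopf's lemma \cite[Chapters 3 and 6]{GT}. The implicit function theorem gives nearby solutions for nearby $g$ with $\int g=|\Omega|$. They are convex, their gradients map $\Omega$ onto $\Omega$, and mass balance forces $a=0$. By uniqueness they are the Brenier potentials. This gives the local bound.

(b) Apply the same argument at $\psi=|x|^2/2$, adding the smooth term $\log\rho_\theta(\nabla u)-\log\rho_{\theta_0}$ to the first component. For $\theta$ near $\theta_0$, the difference between the solution and $|x|^2/2$ extends to $\R^k$ with small $C^2$ norm. The extended solution is uniformly convex, so its gradient is $T_\theta$.
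\end{proof}

\subsection{The \texorpdfstring{$\mathrm{TL}^p$}{TLp} Topology and \texorpdfstring{$\Gamma$}{Gamma}-Convergence}\label{sec:TLp}

Consider a density bounded above and below on a smooth bounded domain in $\R^k$, $k\ge2$. By \cite[Theorem 1.1]{GTS1}, for every $\beta>1$ the empirical measure of $m$ points is within $Cq_k(m)$ of it in $W_\infty$, outside an event of probability $O(m^{-\beta})$. The constants depend only on $\beta$, the domain and the density bounds. A union bound and the Borel--Cantelli lemma give the last claim of Remark~\ref{rem:ass}.

The same result, or the law of the iterated logarithm when $d=1$, almost surely provides maps $\Theta_n:\cS\to\{\theta_1,\dots,\theta_n\}$ that push $\rho_\cS\dd\theta$ to the empirical measure and satisfy $\|\Theta_n-\Id\|_\infty=O(q_d(n))$.

We identify $f_n$ with the function $u_n(\theta_i)=f_n(\mu_i^{(m)})$, and $f$ with $u=f\circ E$. Since $W_2(\mu_i,\mu_i^{(m)})\le C\se_n\to0$, convergence $f_n\to f$ in $\mathrm{TL}^p$ is equivalent to $u_n\circ\Theta_n\to u$ in $L^p(\cS)$ \cite[Sections 3.2 and 4.1]{AO}. For continuous $u$, we write $\cE_n^r(u)$ for the energy of its restriction to the sample.

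Energies $\cF_n$ $\Gamma$-converge to $\cF$ if $\liminf\cF_n(u_n)\ge\cF(u)$ whenever $u_n\to u$, and every $u$ is the limit of a sequence with $\limsup\cF_n(u_n)\le\cF(u)$.

Given an admissible $\delta_n$, we fix a realisation with $\|\Theta_n-\Id\|_\infty+\se_n=o(\delta_n)$. All later arguments are deterministic, so the reference may depend on the data.

\subsection{Functions of Bounded Variation}

We use \cite[Theorems 3.77, 3.78, 3.96, 3.103 and 3.108]{AFP}. A function $w\in BV_{\mathrm{loc}}$ on an open subset of $\R^N$ has a rectifiable jump set $J_w$, with unit normal $\nu$, traces $w^\pm$ and jump $[w]=w^+-w^-$. On $J_w$ we have $Dw=[w]\otimes\nu\,\cH^{N-1}$.

For a unit vector $e$ and almost every $z\in e^\perp$, the slice $w_z(t)=w(z+te)$ is locally $BV$, and $|D_ew|$ is the integral over $z$ of the measures $|Dw_z|$. For Borel $g\ge0$,
\begin{equation}\label{eq:slice}
\int_{J_w}g\big(y,|[w](y)|\big)\,|\nu\cdot e|\dd\cH^{N-1}(y)=\int_{e^\perp}\sum_{t\in J_{w_z}}g\big(z+te,|[w_z](t)|\big)\dd z .
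\end{equation}
If $w$ takes values in a compact set, and $\Phi$ is smooth and locally constant near that set, the chain rule reads
\begin{equation}\label{eq:chain}
D(\Phi\circ w)=\big(\Phi(w^+)-\Phi(w^-)\big)\otimes\nu\ \cH^{N-1}|_{J_w}.
\end{equation}

\section{Proofs}\label{sec:proofs}

We first compare the empirical distances with $\sd_r$ and deduce the positive results. We then prove the jump formula and use it for the negative results.

\subsection{Stability of the Linearised Distances}

\begin{lemma}\label{lem:stab}
Let $\sigma,\mu$ have bounded densities on $\Omega$, with optimal map $T$ and $G$ as in \eqref{eq:gap}. Let $\hat\sigma,\hat\mu$ be probability measures on $\Omega$, and let $t>\se(\mu,\hat\mu)$. Suppose that $(X,\hat X)$ is a $t$-coupling of $\sigma$ and $\hat\sigma$, and that $(\hat X,\hat Y)$ is an optimal coupling of $\hat\sigma$ and $\hat\mu$. Then
\[ \bbE\,G(\hat X,\hat Y)\le Ct^2\qquad\text{and}\qquad\bbE|\hat Y-T(X)|\le Ct , \]
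where $C$ depends only on $k$, $R$ and the upper bounds on the densities. If $T$ is $\lambda$-regular, then also $\bbE|\hat Y-T(X)|^2\le C_\lambda t^2$.
\end{lemma}

\begin{proof}
We may assume $t\le1$. Let $Y=T(X)$, and choose $Y'$ such that $(Y,Y')$ is a $t$-coupling of $\mu$ and $\hat\mu$. The function $G$ differs from $|x-y|^2/2$ by a function of $x$ plus a function of $y$. Optimality therefore gives $\bbE\,G(\hat X,\hat Y)\le\bbE\,G(\hat X,Y')$. With $a=\hat X-X$ and $b=Y'-Y$,
\[ G(\hat X,Y')=\big(\psi(X+a)-\psi(X)-Y\cdot a\big)+\big(\varphi(Y+b)-\varphi(Y)-X\cdot b\big)-a\cdot b . \]
Outside an event of probability $2t^2$, this is at most $\omega_\psi(X,t)+\omega_\varphi(Y,t)+t^2$. It is always bounded. Lemma~\ref{lem:omega} gives the first claim.

Let $x$ be a differentiability point of $\psi$, and let $|\hat x-x|\le s$, $|z|=s$ and $y\in\Omega$. Then
\[ 0\le G(\hat x+z,y)=G(\hat x,y)+\psi(\hat x+z)-\psi(\hat x)-z\cdot y\le G(\hat x,y)+z\cdot(T(x)-y)+\omega_\psi(x,2s). \]
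Optimising over $z$ gives
\begin{equation}\label{eq:point}
s\,|y-T(x)|\le G(\hat x,y)+\omega_\psi(x,2s).
\end{equation}
We use this with $s=t$ on the event $|\hat X-X|\le t$, whose complement has probability at most $t^2$. The second claim follows.

In the regular case we argue as in \cite{Manole}. Replace $G$ by $\psi(x)-\psi(T^{-1}y)-y\cdot(x-T^{-1}y)$, which is comparable to $|T(x)-y|^2$ on $\Omega\times\Omega$. Optimality gives
\[ \bbE|T(\hat X)-\hat Y|^2\le C_\lambda\bbE|T(\hat X)-Y'|^2\le C_\lambda\bbE(|a|^2+|b|^2)\le C_\lambda t^2 . \]
Since $|T(\hat X)-T(X)|\le\lambda|a|$, the last claim follows.
\end{proof}

\begin{corollary}\label{cor:stab}
\begin{enumerate}[label=\textup{(\alph*)}]
\item We have $c|\theta-\tau|\le\sd_1(\theta,\tau)\le C|\theta-\tau|$ and $\int G_\theta(x,T_\tau(x))\dd\sigma\le C|\theta-\tau|^2$.
\item The function $\sd_r^r$ is Lipschitz on $\overline\cS\times\overline\cS$, and $|\sd_r^{(m)}(i,j)^r-\sd_r(\theta_i,\theta_j)^r|\le C\se_n$.
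\item Suppose that $T_\theta$ is $\lambda$-regular for all $\theta$ in a set $O$. For parameters in $O$ we then have $\sd_r(\theta,\tau)\le C|\theta-\tau|$ and $|\sd_r^{(m)}(i,j)-\sd_r(\theta_i,\theta_j)|\le C\se_n$.
\end{enumerate}
\end{corollary}

\begin{proof}
The pair $(T_\theta,T_\tau)$ couples $\mu_\theta$ and $\mu_\tau$, so $\sd_1\ge W_1$. The upper bounds in terms of $|\theta-\tau|$ follow from \ref{B} and Lemma~\ref{lem:stab}, with $\hat X=X$ and $\hat\mu=\mu_\tau$.

For the empirical bounds, take $t>\se_n$ and fix one $t$-coupling $(X,\hat X)$ of $\sigma$ and $\sigma^{(m)}$. Apply the lemma to each $\hat Y=T_i^{(m)}(\hat X)$. Part (b) follows because $y\mapsto|y|^r$ is Lipschitz on bounded sets. Part (c) follows from the triangle inequality in $L^r$.
\end{proof}

\subsection{Compactness and \texorpdfstring{$\Gamma$}{Gamma}-Convergence}

We apply Proposition~\ref{prop:app} to the weights $w_{ij}=\eta(\sd_r^{(m)}(i,j)/\eps_n)$. By Corollary~\ref{cor:stab},
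\[ \sd_r^{(m)}(i,j)\ge\sd_1^{(m)}(i,j)\ge c|\theta_i-\theta_j|-C\se_n . \]
So the upper bound \eqref{eq:upper} on the weights holds with $\delta_n=\eps_n$ whenever $\eps_n$ is admissible.

\begin{theorem}[Compactness and $\Gamma$-Convergence]\label{thm:gamma}
Let $\eps_n$ be admissible. Suppose that either
\begin{enumerate}[label=\textup{(\roman*)}]
\item $r=1$, or
\item $\Omega$ is convex and \ref{C3} holds.
\end{enumerate}
Then for almost every $\theta$ the limit $M_\theta^r(h)$ exists and is a norm with $c|h|\le M^r_\theta(h)\le C|h|$. The energies $\cE_n^r$ have the non-degenerate limit $\cE_\infty(\cdot\,;M^r)$. In case \textup{(ii)}, $M^r_\theta(h)=\|\partial_hT_\theta\|_{L^r(\sigma)}$.
\end{theorem}

\begin{proof}
In both cases Corollary~\ref{cor:stab} and Proposition~\ref{prop:regular} give
\[ c|\theta-\tau|\le\sd_r(\theta,\tau)\le C|\theta-\tau|,\qquad \max_{i,j}|\sd_r^{(m)}(i,j)-\sd_r(\theta_i,\theta_j)|=o(\eps_n). \]
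In particular, the lower bound \eqref{eq:lower} on the weights holds with $O=\cS$.

By Kirchheim's theorem \cite{Kirchheim}, a Lipschitz map from $\cS$ into any metric space is metrically differentiable almost everywhere. Thus, for almost every $\theta$, there is a seminorm $M_\theta^r$ with $\sd_r(\theta,\theta+h)=M_\theta^r(h)+o(|h|)$. It inherits the two-sided bound.

Fix such a $\theta$ and $h\in\R^d$. Let $i,j$ be the indices of $\Theta_n(\theta)$ and $\Theta_n(\theta+\eps_nh)$. Then
\[ \sd_r^{(m)}(i,j)=\sd_r(\theta,\theta+\eps_nh)+o(\eps_n)=\eps_n\big(M_\theta^r(h)+o(1)\big). \]
The kernel $\eta$ has countably many discontinuities, and the level sets of a norm are null. Hence the kernels $K_n$ of Proposition~\ref{prop:app} converge almost everywhere to $\eta(M_\theta^r(h))$, and part (c) of that proposition applies.

In case (ii), $\theta\mapsto T_\theta$ is Lipschitz into the Hilbert space $L^2(\sigma)$. It is therefore differentiable almost everywhere, which identifies $M^r_\theta$.
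\end{proof}

\subsection{The Jump Formula}

Since $\theta\mapsto T_\theta$ is continuous into $L^1(\sigma)$, it has a jointly measurable version $T(\theta,x)$.

\begin{theorem}[Jump Formula]\label{thm:jump}
The map $T$ belongs to $BV_{\mathrm{loc}}(\cS\times U;\R^k)$. The normal $(\nu',\nu'')\in\R^d\times\R^k$ to $J_T$ satisfies $\nu''\ne0$ at $\cH^{d+k-1}$-almost every point. Put $V_\theta(x)=-\nu'(\theta,x)/|\nu''(\theta,x)|$. Then for $r\in(1,2]$ and almost every $\theta\in\cS$, the function $N^r_\theta$ is a seminorm and \eqref{eq:jump} holds as $h\to0$.
\end{theorem}

\begin{proof}
Let $h\in\R^d$ be a unit vector, and write $D_h$ for the derivative in the direction $(h,0)$.

\paragraph{Step 1: bounded variation.}
By convexity, $|DT_\theta|(U)\le C\Delta\psi_\theta(U)\le C$ for every $\theta$. By Corollary~\ref{cor:stab}(a) and lower semicontinuity,
\begin{equation}\label{eq:marg}
\int_{A\times U}\rho_\sigma\dd|D_hT|\le C|A|
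\end{equation}
for open sets $A\subset\cS$, and hence for Borel sets. So $T\in BV_{\mathrm{loc}}(\cS\times U)$.

\paragraph{Step 2: the jump set has finite speed.}
Fix $L>0$. Apply \eqref{eq:point} with $\hat x=x$, $s=Lt$ and $y=T_{\theta+th}(x)$. With Lemma~\ref{lem:omega} this gives
\[ \frac{|T_{\theta+th}(x)-T_\theta(x)|}{t}\le\frac{G_\theta(x,T_{\theta+th}(x))}{Lt^2}+CL\,\frac{\Delta\psi_\theta(B(x,4Lt))}{(Lt)^k}. \]
Multiply by $\phi\rho_\sigma$, where $\phi\in C_c(\cS\times U;[0,1])$, and integrate in $x$ and then in $\theta$. The first term on the right contributes at most $C/L$, by Corollary~\ref{cor:stab}(a). The second is a multiple of a mollification of $\operatorname{div}_xT$. Letting $t\to0$, we get
\[ \int\phi\rho_\sigma\dd|D_hT|\le\frac CL+CL\int\phi\dd|D_xT| . \]
Let $\phi$ decrease to the indicator of a compact $|D_xT|$-null set, and then let $L\to\infty$. This shows that $|D_hT|\ll|D_xT|$ for every $h$, so $|DT|\ll|D_xT|$. The set $J_T\cap\{\nu''=0\}$ is $|D_xT|$-null. It is therefore $|DT|$-null, and hence $\cH^{d+k-1}$-null.

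\paragraph{Step 3: sections of the jump set.}
Let $(J_T)_\theta=\{x:(\theta,x)\in J_T\}$. The coarea formula \cite[Theorem 2.93]{AFP} for the projection of $J_T$ onto $\cS$ reads
\begin{equation}\label{eq:coarea}
\int_{J_T}g\,|\nu''|\dd\cH^{d+k-1}=\int_\cS\int_{(J_T)_\theta}g\dd\cH^{k-1}\dd\theta .
\end{equation}
Apply \eqref{eq:slice} to $T$ and to each $T_\theta$, in a coordinate direction $e$ of $\R^k$. The one-dimensional slices are the same. With Step 2 and \eqref{eq:coarea}, this shows that for almost every $\theta$ and all Borel $g\ge0$,
\[ \int_{(J_T)_\theta}g\big(x,|[T]|\big)\frac{|\nu''\cdot e|}{|\nu''|}\dd\cH^{k-1}=\int_{J_\theta}g\big(x,|[T_\theta]|\big)\,|\nu_\theta\cdot e|\dd\cH^{k-1}, \]
where $\nu_\theta$ is the normal to $J_\theta$. After summing over $e$, both weights are positive. So $(J_T)_\theta=J_\theta$ and $|[T]|=|[T_\theta]|$ up to $\cH^{k-1}$-null sets. Using \eqref{eq:coarea} again, for Borel $A\subset\cS$ we have
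\begin{equation}\label{eq:N}
\int_AN^r_\theta(h)\dd\theta=\int_{J_T\cap(A\times U)}|[T]|^r\,|\nu'\cdot h|\,\rho_\sigma\dd\cH^{d+k-1}.
\end{equation}
By \eqref{eq:marg} this is at most $C|A|$. Hence $N^r_\theta$ is a finite seminorm for almost every $\theta$.

\paragraph{Step 4: differentiation along lines.}
Consider a compact segment $\theta_t=\theta_0+th$, $t\in I$, in $\cS$. For almost every line carrying such a segment, slicing and \eqref{eq:marg} give the following. For $\sigma$-almost every $x$, the function $t\mapsto T(\theta_t,x)$ has a right-continuous $BV$ representative $w_x$, and $\int|Dw_x|(I)\dd\sigma(x)<\infty$. Moreover, by \eqref{eq:slice} and \eqref{eq:N},
\begin{equation}\label{eq:line}
\int\sum_{t\in A}|[w_x](t)|^r\dd\sigma(x)=\int_AN^r_{\theta_t}(h)\dd t\qquad\text{for Borel }A\subset I.
\end{equation}
The maps $t\mapsto w_\cdot(t)$ and $t\mapsto T_{\theta_t}$ are right-continuous into $L^1(\sigma)$ and agree for almost every $t$. So they agree for every $t$ in the interior of $I$.

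Let $\alpha_x(\ell)$ be the least number such that
\[ \Big||Dw_x(A)|^r-\sum_{t\in A}|[w_x](t)|^r\Big|\le\alpha_x(\ell)\,|Dw_x|(A) \]
for all intervals $A=(t,t+s]\subset I$ with $s<\ell$. Since $|w_x|\le R$, we have $\alpha_x(\ell)\le(2R)^{r-1}$.

We claim that $\alpha_x(\ell)\to0$ as $\ell\to0$. Given $\kappa>0$, every sufficiently short interval contains at most one jump $a$ with $|a|>\kappa$; put $a=0$ if there is none. On such an interval the remaining variation $v$ is at most $2\kappa$. As $r\le2$, the left-hand side above is then at most
\[ r(|a|+v)^{r-1}v+v^r\le3(2\kappa)^{r-1}(|a|+v). \]
Since $|Dw_x|(A)=|a|+v$ and $r>1$, the claim follows.

By dominated convergence, the finite measures $\gamma_\ell=\int\alpha_x(\ell)|Dw_x|\dd\sigma(x)$ on $I$ decrease to zero as $\ell\to0$. Their Lebesgue densities therefore decrease to zero almost everywhere. By \eqref{eq:line}, for $s<\ell$,
\[ \bigg|\sd_r(\theta_t,\theta_{t+s})^r-\int_t^{t+s}N^r_{\theta_{t'}}(h)\dd t'\bigg|\le\gamma_\ell\big((t,t+s]\big). \]
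Divide by $s$, let $s\to0$ using Lebesgue's differentiation theorem, and then let $\ell\to0$. By Fubini's theorem, $\sd_r(\theta,\theta+sh)^r/s\to N^r_\theta(h)$ for almost every $\theta$.

This holds simultaneously for a countable dense set of unit vectors $h$. By Corollary~\ref{cor:stab}(b) the quotients are Lipschitz in $h$, uniformly in $s$. The convergence is therefore uniform on the unit sphere, which is \eqref{eq:jump}.
\end{proof}

\subsection{Degeneracy on Non-Convex Domains}

Recall that $Z=\{\theta:N_\theta^r\not\equiv0\}$ is the set of parameters at which the jump set moves. Up to null sets it does not depend on $r$.

\begin{theorem}[Collapse and Rescaled Limit]\label{thm:collapse}
Let $r\in(1,2]$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\eps_n$ is admissible, then with probability one every Lipschitz $u:\cS\to\R$ satisfies
\[ \limsup_{n\to\infty}\cE_n^r(u)\le C\int_{\cS\setminus Z}|\nabla u|^p\dd\theta . \]
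\item Suppose that
\begin{equation}\label{eq:linear}
\sd_r(\theta,\tau)^r\ge c|\theta-\tau|\qquad\text{for all }\theta,\tau\in\cS,
\end{equation}
and that $\eps_n^r$ is admissible. Then $\cE_n^r$ $\Gamma$-converges to zero, and $\eps_n^{-(r-1)(d+p)}\cE_n^r$ has the non-degenerate limit $\cE_\infty\big(\cdot\,;(N^r)^{1/r}\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\delta_n$ be admissible, and let $i,j$ be the indices of $\Theta_n(\theta)$ and $\Theta_n(\theta+\delta_nh)$. By Corollary~\ref{cor:stab}(b) and Theorem~\ref{thm:jump}, for almost every $\theta$ and every $h$,
\begin{equation}\label{eq:emp}
\sd_r^{(m)}(i,j)^r=\delta_n\big(N_\theta^r(h)+o(1)\big).
\end{equation}

(i) Take $\delta_n=\eps_n$. If $\theta\in Z$, then $N^r_\theta(h)>0$ for $h$ outside a proper subspace, and \eqref{eq:emp} gives $\sd_r^{(m)}(i,j)/\eps_n\to\infty$. So $K_n\to0$ almost everywhere on $Z\times\R^d$, and Proposition~\ref{prop:app}(a) applies.

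(ii) By \eqref{eq:linear}, $N_\theta^r(h)\ge c|h|$, so $Z$ has full measure. The first claim follows from (i) and the density of Lipschitz functions in $L^p(\cS)$.

For the second claim take $\delta_n=\eps_n^r$. By \eqref{eq:linear} and Corollary~\ref{cor:stab}(b), the weights satisfy \eqref{eq:upper} and \eqref{eq:lower} with $O=\cS$. By \eqref{eq:emp}, $K_n\to\eta(N_\theta^r(h)^{1/r})$ almost everywhere. Proposition~\ref{prop:app}(c) applies.
\end{proof}

\begin{theorem}[Non-Convex Domains]\label{thm:nonconvex}
Let $\Omega$ be non-convex, $\cS=(1/4,3/4)$ and $0<\kappa<1/4$. There is a Wasserstein submanifold $\Lambda=\{\mu_s\}_{s\in\cS}$, with smooth densities satisfying \ref{C3} and the hypotheses of \cite{AO}, with the following properties. For every reference $\sigma\in\Lambda$, every $r\in(1,2]$ and every admissible $\eps_n$, with probability one:
\begin{enumerate}[label=\textup{(\roman*)}]
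\item any labels assigned to finitely many intervals of $\cS$ at mutual distance at least $\kappa$ are interpolated by a Lipschitz function $u$ with $\cE_n^r(u)\to0$;
\item there is no sequence $a_n>0$ for which $a_n\cE_n^r$ has a non-degenerate limit.
\end{enumerate}
\end{theorem}

\begin{proof}
The family is a two-component mixture with varying proportions, on a faint uniform background.

\paragraph{Step 1: construction.}
Since $\Omega$ is the interior of its closure, $\overline\Omega$ is not convex. So there are $y_\pm\in\Omega$ whose connecting segment leaves $\overline\Omega$. Choose coordinates $y=(y_1,y')$ in which $0\notin\overline\Omega$ and $y_\pm$ lie on the positive and negative first axis. Choose $b>0$ such that the balls $B_\pm=B(y_\pm,b)$ are compactly contained in $\Omega$ and $B(0,4b)\cap\overline\Omega=\emptyset$. Let $\beta_\pm$ be smooth probability densities that are positive exactly on $B_\pm$. For a small $\gamma<\kappa/8$ put
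\[ \rho_s=\frac{\gamma}{|\Omega|}+(1-\gamma)\big((1-s)\beta_-+s\beta_+\big). \]

Let $\phi_s$ be the mean-zero solution of $-\operatorname{div}(\rho_s\nabla\phi_s)=\partial_s\rho_s$ with Neumann boundary conditions. It is non-constant and smooth on $\overline\cS\times\overline\Omega$. Extend it smoothly, with compact support, to $\R^k$. Then $B_s(h)=h\nabla\phi_s$ is a smooth, non-degenerate gradient velocity field for the family. The mean of $\mu_s$ is a non-constant affine function of $s$, so $W_1(\mu_s,\mu_{s'})\ge c|s-s'|$. Thus \ref{B}, \ref{C3} and the hypotheses of \cite{AO} hold.

\paragraph{Step 2: the maps avoid a slab.}
Fix a compact set $Q\subset B_-\cup B_+$ with $\int_Q\beta_\pm\ge1-\kappa/8$. We claim that if $\gamma$ is small, the optimal map between any two members of the family sends almost every point of $Q$ into $\{|y'|\le2b\}$.

Suppose not. Then there are $\gamma_j\to0$, corresponding $R$-Lipschitz Brenier potentials $\psi_j$ with $\psi_j(0)=0$, and differentiability points $x_j\in Q$ with $|\nabla_{x'}\psi_j(x_j)|>2b$. Along a subsequence, $\psi_j\to\psi$ locally uniformly and $\nabla\psi_j\to\nabla\psi$ almost everywhere. We may also assume that $x_j\to x\in Q$ and $\nabla\psi_j(x_j)\to y\in\partial\psi(x)$, with $|y'|\ge2b$.

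The source densities are at least $(\beta_-+\beta_+)/8$, and the targets give mass at most $\gamma_j$ to $\{|y'|>b\}$. By Fatou's lemma, $|\nabla_{x'}\psi|\le b$ almost everywhere in $B_-\cup B_+$. Since $x$ lies in this open set, every $y\in\partial\psi(x)$ has $|y'|\le b$. This contradiction proves the claim.

Fix such a $\gamma$ and any $\sigma\in\Lambda$. The maps $T_s$ take values in $\Omega$, so $|T_s|\ge4b$. Hence
\begin{equation}\label{eq:slab}
|(T_s)_1|\ge3b\qquad\text{almost everywhere on }Q,\text{ for every }s .
\end{equation}

\paragraph{Step 3: the jump set moves.}
Put $g(s)=\sigma(Q\cap\{(T_s)_1>0\})$. By \eqref{eq:slab},
\[ (6b)^r|g(s)-g(s')|\le\sd_r(s,s')^r . \]
So $g$ is Lipschitz by Corollary~\ref{cor:stab}(b), and $g'=0$ almost everywhere outside $Z$ by Theorem~\ref{thm:jump}. On the other hand,
\[ |g(s)-s|\le\sigma(\Omega\setminus Q)+\big|\mu_s(\{y_1>0\})-s\big|\le\kappa/8+2\gamma<\kappa/2 . \]
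Thus $g$ is non-constant on every interval of length $\kappa$, and $Z$ meets each such interval in positive measure.

Across each gap between labelled intervals, interpolate the two labels by an affine function of $s\mapsto|Z\cap(0,s)|$. Extend by constants at the two ends of $\cS$. The resulting $u$ is Lipschitz, and $u'=0$ almost everywhere outside $Z$. Theorem~\ref{thm:collapse}(i) now gives (i).

\paragraph{Step 4: renormalisation.}
By Proposition~\ref{prop:regular}(b) and Corollary~\ref{cor:stab}(c), the weights satisfy \eqref{eq:lower}, with $\delta_n=\eps_n$, on an interval $O$ around the parameter of $\sigma$. By Proposition~\ref{prop:app}(b), $\liminf\cE_n^r(u_n)>0$ whenever $u_n$ converges to the function $s\mapsto s$.

If $a_n\cE_n^r$ had a non-degenerate limit, a recovery sequence for this function would force $a_n$ to be bounded. By (i) the limit would then vanish at a non-constant function, which is a contradiction.
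\end{proof}

\begin{corollary}[Dichotomy]\label{cor:dichotomy}
Take $\sigma=\mu_1$ and $\sigma^{(m)}=\mu_1^{(m)}$, and fix $\Omega$ and $r\in[1,2]$. Then $\cE^r_n$ has a non-degenerate limit for every submanifold satisfying \ref{B} and \ref{C3}, and every admissible $\eps_n$, if and only if $r=1$ or $\Omega$ is convex.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:gamma} and~\ref{thm:nonconvex}.
\end{proof}

For exponents $r>2$ we have $\cE_n^r\le\cE_n^2$, so Theorem~\ref{thm:nonconvex}(i) holds for them too. Thus $r=1$ is the only exponent in $[1,\infty]$ that works on every domain.

\section{Example: Moving Clusters}\label{sec:example}

We now give families for which the energy collapses everywhere, for every reference with $U$ connected. Their densities vanish on part of $\Omega$, which \ref{B} allows.

Let $\beta_1,\dots,\beta_L$ be non-zero compactly supported measures with bounded densities and total mass one. Let $a_1,\dots,a_L$ be smooth maps from a neighbourhood of $\overline\cS$ to $\R^k$, and put
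\[ \mu_\theta=\sum_{l=1}^L(\,\cdot+a_l(\theta))_\#\beta_l . \]
Assume that $\theta\mapsto\mu_\theta$ is injective on $\overline\cS$, and that the translated supports $K_l(\theta)\subset\Omega$ are pairwise disjoint.

Given $\theta$ and $h$, form a graph on $\{1,\dots,L\}$ by joining $l$ and $l'$ when $\partial_h(a_l-a_{l'})(\theta)$ is a scalar multiple of a vector in $K_l(\theta)-K_{l'}(\theta)$. Call the motion \emph{transverse} if this graph is disconnected for all $\theta\in\overline\cS$ and $h\ne0$. In that case $(a_1,\dots,a_L)$ is an immersion. Then \ref{B} follows by testing against functions that are linear near one cluster and vanish near the others, and by compactness.

Rigid rotations of a molecule are transverse. Let the clusters be disjoint balls with centres $a_l=O_\theta z_l$, where $\theta\mapsto O_\theta$ is an immersion into $SO(k)$ and the $z_l$ affinely span at least a hyperplane. Then $\partial_h(a_l-a_{l'})=A(a_l-a_{l'})$ for a skew matrix $A\ne0$. This vector is orthogonal to $a_l-a_{l'}$, whereas no vector of $K_l-K_{l'}$ is. So $l$ and $l'$ are joined only if $A(a_l-a_{l'})=0$. A connected graph would give $A$ rank at most one, which forces $A=0$.

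\begin{proposition}\label{prop:clusters}
If the motion is transverse and $U$ is connected, then \eqref{eq:linear} holds for every $r\in(1,2]$. Hence Theorem~\ref{thm:collapse}\textup{(ii)} applies.
\end{proposition}

\begin{proof}
Let $l_\theta(x)$ be the index of the cluster containing $T_\theta(x)$. For $\tau$ near $\theta$, the separation of the clusters gives
\begin{equation}\label{eq:cells}
\sigma(\{l_\theta\ne l_\tau\})\le C\,\sd_r(\theta,\tau)^r .
\end{equation}
Suppose that \eqref{eq:linear} fails. Then there are parameters $\vartheta_j\ne\tau_j$ with $\sd_r(\vartheta_j,\tau_j)^r=o(t_j)$, where $t_j=|\tau_j-\vartheta_j|$. Since $\sd_r(\vartheta_j,\tau_j)\ge ct_j$, we have $t_j\to0$. We may assume that $\vartheta_j,\tau_j\to\theta$ and $(\tau_j-\vartheta_j)/t_j\to h$. Put $v(x)=\partial_ha_{l_\theta(x)}(\theta)$.

\paragraph{Step 1: $v$ is not curl-free.}
Since $DT_\theta$ is symmetric, $[T_\theta]$ is normal to $J_\theta$. Suppose that $Dv$ were symmetric on $U$. By \eqref{eq:chain}, $[v]$ would then be a multiple of $[T_\theta]$ almost everywhere on $J_\theta$. So the traces $T_\theta^\pm$ would lie in the same cluster or in two joined clusters.

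Let $P$ be a connected component of the graph. By \eqref{eq:chain} again, the indicator of $\{l_\theta\in P\}$ would have zero derivative, so it would be constant on $U$. This is impossible, since every cluster has positive mass. Hence there is a divergence-free $\zeta\in C_c^\infty(U;\R^k)$ with $\int\zeta\cdot v\dd x=1$.

\paragraph{Step 2: a competitor.}
The flow $\Xi_s$ of the Lipschitz field $\zeta/\rho_\sigma$ preserves $\sigma$, and $\Xi_s=\Id+s\zeta/\rho_\sigma+O(s^2)$. Since $\int\psi_{\vartheta_j}\circ\Xi_s\dd\sigma=\int\psi_{\vartheta_j}\dd\sigma$, Lemma~\ref{lem:omega} gives
\[ \int(\Xi_s(x)-x)\cdot T_{\vartheta_j}(x)\dd\sigma\ge-C_0s^2 \]
for small $s$, with $C_0$ independent of $j$.

Let $v_j(x)=(a_l(\tau_j)-a_l(\vartheta_j))/t_j$ with $l=l_{\vartheta_j}(x)$, and define $\tilde v_j$ in the same way with $l=l_{\tau_j}(x)$. Then $T_{\vartheta_j}+t_jv_j$ pushes $\sigma$ to $\mu_{\tau_j}$, and $T_{\tau_j}-t_j\tilde v_j$ pushes $\sigma$ to $\mu_{\vartheta_j}$. By optimality,
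\[ \int x\cdot T_{\tau_j}\dd\sigma\ge\int\Xi_s\cdot(T_{\vartheta_j}+t_jv_j)\dd\sigma,\qquad\int x\cdot T_{\vartheta_j}\dd\sigma\ge\int x\cdot(T_{\tau_j}-t_j\tilde v_j)\dd\sigma . \]
Adding these inequalities gives
\[ t_j\int x\cdot(\tilde v_j-v_j)\dd\sigma\ge-C_0s^2+t_j\int(\Xi_s(x)-x)\cdot v_j\dd\sigma . \]
By \eqref{eq:cells}, the left-hand side is $o(t_j^2)$ and $v_j\to v$ in $L^1(\sigma)$. For $s=t_j/(2C_0)$, the right-hand side equals $(1+o(1))\,t_j^2/(4C_0)$. This is a contradiction.
\end{proof}

For these families the rescaled limit of the usual linearised graph is determined by the discontinuities of the maps alone, and it is reached at the length scale $\eps_n^2$. The $L^1$ graph converges at the length scale $\eps_n$.

Our results have some limitations. The limits in Theorem~\ref{thm:gamma} may depend on the reference. They are comparable to the limit of the exact graph, but we do not claim that they equal it. For $r>1$ we do not identify the limit for every submanifold over a non-convex domain, where regular and moving-jump behaviour can coexist. As in the theory of \cite{AO}, we do not treat nearest-neighbour graphs or pointwise label constraints.

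\appendix
\section{Appendix}

The limiting kernels in this paper are only measurable in $\theta$, so the parameter-space theorem of \cite{AO} does not apply. We use the following substitute. Its proof adapts the difference quotient argument of \cite[Theorem 6.11]{AMRT}.

Let $\delta_n\to0$ with $\|\Theta_n-\Id\|_\infty=o(\delta_n)$. Let $A\ge1$, and let $w_{ij}=w_{ij}^n$ be weights that satisfy, for large $n$,
\begin{equation}\label{eq:upper}
0\le w_{ij}\le A\,\mathbf 1_{\{|\theta_i-\theta_j|\le A\delta_n\}} .
\end{equation}
For an open set $O\subset\cS$ we also consider the condition that, for large $n$,
\begin{equation}\label{eq:lower}
w_{ij}\ge1/A\qquad\text{whenever }\theta_i,\theta_j\in O\text{ and }|\theta_i-\theta_j|\le\delta_n/A .
\end{equation}
Put
\[ \cF_n(u_n)=\frac1{n^2\delta_n^{d+p}}\sum_{i,j=1}^nw_{ij}|u_n(\theta_i)-u_n(\theta_j)|^p . \]
Let $K_n(\theta,h)$ be the weight between $\Theta_n(\theta)$ and $\Theta_n(\theta+\delta_nh)$, with $K_n=0$ if $\theta+\delta_nh\notin\cS$. For a kernel $K$, write
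\[ \cF_O(u;K)=\int_O\int_{\R^d}K(\theta,h)\,|\nabla u(\theta)\cdot h|^p\rho_\cS^2(\theta)\dd h\dd\theta \]
if $u\in W^{1,p}(O)$, and $\cF_O(u;K)=+\infty$ otherwise.

\begin{proposition}\label{prop:app}
Assume \eqref{eq:upper}.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $u$ is Lipschitz, then $\limsup_n\cF_n(u)\le\cF_\cS(u;\limsup_nK_n)$.
\item If \eqref{eq:lower} holds and $u_n\to u$ in $\mathrm{TL}^p$, then $\liminf_n\cF_n(u_n)\ge\cF_O(u;\liminf_nK_n)$.
\item Suppose that \eqref{eq:lower} holds with $O=\cS$, and that $K_n\to K$ almost everywhere. Then $\cF_n$ has the non-degenerate limit $\cF_\cS(\cdot\,;K)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $v_n=u_n\circ\Theta_n$ and $D_n(\theta,h)=(v_n(\theta+\delta_nh)-v_n(\theta))/\delta_n$. A change of variables gives
\[ \cF_n(u_n)=\int_\cS\int_{\R^d}K_n|D_n|^p\rho_\cS(\theta)\rho_\cS(\theta+\delta_nh)\dd h\dd\theta . \]
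For large $n$, the kernel $K_n$ vanishes when $|h|>2A$.

(a) Let $u_n$ be the restriction of $u$ to the sample. Then $D_n$ is uniformly bounded for $|h|\le2A$, and it converges to $\nabla u(\theta)\cdot h$ wherever $u$ is differentiable. The reverse Fatou lemma gives the claim.

(b) We may pass to a subsequence that realises the lower limit, and assume that this limit is finite. Let $O'\Subset O$. By \eqref{eq:lower}, $K_n\ge1/A$ on $O'\times B(0,1/(2A))$ for large $n$, so $D_n$ is bounded in $L^p$ on this set. For an integer $L\geq4A^2$ we have
\[ D_n(\theta,h)=\sum_{l=0}^{L-1}D_n\big(\theta+l\delta_nh/L,\ h/L\big). \]
Since $O'$ is arbitrary, $D_n$ is also bounded in $L^p(O'\times B(0,2A))$. It converges to $\nabla u\cdot h$ in distributions. Hence $u\in W^{1,p}(O')$, and the convergence is weak in $L^p$.

For fixed $j$, weak lower semicontinuity gives $\liminf_n\cF_n(u_n)\ge\cF_{O'}(u;\inf_{n\ge j}K_n)$. Let $j\to\infty$ and then $O'\uparrow O$. The lower bound on $K_n$ shows that $u\in W^{1,p}(O)$, and the claim follows by monotone convergence.

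(c) If $\cF_n(u_n)$ is bounded, then by \eqref{eq:lower} so is
\[ \delta_n^{-d-p}\iint_{\{\theta,\tau\in\cS:\ |\theta-\tau|\le\delta_n/(2A)\}}|v_n(\theta)-v_n(\tau)|^p\dd\theta\dd\tau . \]
On a smooth bounded domain, a sequence that is bounded in $L^p$ and has this property is relatively compact in $L^p$ \cite[Theorem 6.11]{AMRT}. This proves compactness.

The lim inf-inequality is (b). The lim sup-inequality holds for Lipschitz $u$ by (a). By \eqref{eq:upper} and \eqref{eq:lower}, $\cF_\cS(u;K)$ is comparable to $\int_\cS|\nabla u|^p$, and it is continuous on $W^{1,p}(\cS)$. Density of Lipschitz functions and a diagonal argument extend the lim sup-inequality to all $u$.
\end{proof}

\end{document}
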